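# The Memory Cost of Walls in Correctable Visual Continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

A visual continuation system must summarize its candidate scene states before later actions and observations are known. Zhang, Tian, Wang and Song proved tight memory laws for clipped expansions and coordinate assignments. We study *pushes*, which translate a state and return it to the nearest point of its domain. For every fixed convex polytope in $\mathbb R^d$, we determine the memory needed under pushes up to polylogarithmic factors. The results concern dense archives, polynomial-length streams without expansions, smooth renderers, a fixed disagreement bound and a stated range of observation margins.

The exponent is governed by the orthogonal factors of the domain that are non-obtuse simplices. If there are none, accuracy $q$ requires $\Omega(q^{-d})$ bits, as many as a full occupancy grid, even with randomization and no correction. On the cube, with bounded-curvature renderers and margin of order $\sqrt q$, the polynomial overhead of correction persists in dimension two and disappears in every higher dimension. It returns when the requested frames may themselves contain pushes.

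## 1. Introduction

A cup lies somewhere in a covered tray, and earlier images leave many possible positions. A known push moves every candidate by the same amount, except that the rim stops some of them. No two candidates move farther apart, so one might expect the push to create no new demand on memory.

Zhang et al. [1] formalize the memory needed to render such a scene after a later view rejects some candidates. On the cube, their dense code keeps the convex shape of the candidates in each small region. It tolerates any number of coordinate assignments and can be polynomially smaller than an occupancy grid. They also prove that, for static streams at suitable scales, correction costs a polynomial factor in every dimension $d\ge2$. Their neural experiment uses pushes, but their capacity laws do not include translations.

We ask how far these conclusions extend once pushes are allowed. The answer depends on the angles between the walls. For uncorrected rendering with bounded curvature, a square or an equilateral triangle needs $q^{-1}$ bits up to logarithms. A regular pentagon needs $\Omega(q^{-2})$ bits, and so does every non-rectangular parallelogram.

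Under the assumptions of Theorem 1, our contributions are:

- We prove memory laws for every convex polytope, tight up to logarithms, for pushes with no correction, before correction and after correction.
- We show that, in an irreducible polytope other than a non-obtuse simplex, boundedly many pushes isolate any chosen point of a positive-density subset of a grid. The same holds in convex bodies with $C^2$ boundary.
- We determine exactly when correction retains a polynomial overhead at the margin scale used in [1].

## 2. Related Work

**Correctable memory.** The loss, stability condition and smoothness class come from [1]. We also reuse its spherical packing and its method of reading a bit from the midpoint of a one-pixel renderer. Lower bounds for pushes were not given there, and we know of none elsewhere. Our last information step is the standard bound for indexing [2].

**Geometric summaries.** Approximating a hull from exterior anchors goes back to Dudley [3] and Bronshteyn and Ivanov [4], and is standard for coresets [5]. Agarwal, Har-Peled and Varadarajan [6] treat points on algebraic trajectories and maintain coresets by the merge-and-reduce method of Bentley and Saxe [7]. We use both the anchors and merge-and-reduce. Our summaries must be chosen before the motion is known.

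**Motion against walls.** A sequence of pushes is the discrete form of Moreau's sweeping process [8]. Robotics uses boundaries to shape or collect particles under a shared input [9, 10]. Our walls are frictionless, and we need a separation proportional to the particle spacing however many particles there are.

**Non-obtuse polytopes.** Coxeter [11] showed that these are products of simplices. A closely related angle condition characterizes cones with order-preserving projection [12]. To handle irrational wall directions we use Bohr sets [13] and Hoffman's error bound [14].

## 3. The Continuation Problem with Pushes

### 3.1 Candidates, pushes and correction

Let $X\subset\mathbb R^d$ be a convex body and $\Pi_X$ its nearest-point projection. A *push* is a map
$$x\mapsto\Pi_X(x+t),\qquad t\in\mathbb R^d .$$
On the cube this is translation followed by clipping. A *word* is a finite composition of pushes. Every word is 1-Lipschitz.

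A stream has at most $T$ events. Each event inserts one candidate, pushes all candidates, or supplies an empty observation. Let $V$ be the resulting archive.

A query supplies a closed set $C\subseteq X$ meeting $V$ and finitely many frames $G_j:X\to[0,1]^{P_j}$. The answer is one state $x\in C$. Following [1], put
$$L^C(V,x)=\max_{v\in V\cap C}\max_j\|G_j(v)-G_j(x)\|_{\rm rms}^2,\qquad F^C(V)=\min_{y\in C}L^C(V,y).$$
The *excess* of $x$ is $L^C(V,x)-F^C(V)$.

A push can expose a candidate that the hull ignores. In the unit square, $\{(1,0),(0,1)\}$ has the same hull with or without its midpoint. After a push by $(\frac12,\frac12)$, the largest value of $x_1+x_2$ is $2$ with the midpoint and $\frac32$ without it.

### 3.2 What the three guarantees measure

Fix $1<s\le2$ and $J,M,\sigma>0$. A function is *regular* if
$$|\nabla f|\le J,\qquad |\nabla f(x)-\nabla f(y)|\le M|x-y|^{s-1}.$$
A frame is regular if all its pixels are. The case $s=2$ is bounded curvature. The set $C$ is *$\gamma$-stable* if every point of $X$ at distance less than $\gamma$ from a candidate has the same membership in $C$ as that candidate.

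We consider three tasks. Pushes may occur in the stream in all of them.

| Task | Correction | Frames |
|---|---|---|
| unc | $C=X$ | regular |
| ref | $\gamma$-stable | regular |
| fut | $\gamma$-stable | $D_j\circ A_j$, with $D_j$ regular and $A_j$ a word |

The encoder keeps $B$ bits between events. The clock is public and computation is unrestricted. At every prefix, the excess must be at most $\delta$ whenever $F^C(V)\le\sigma^2$. A randomized encoder may use public coins and must meet this bound in expectation for each fixed stream and query.

Write $B^{\rm det},B^{\rm rand}$ for the least budgets and put $q=\delta/\sigma$. Constants may depend on $X,s,J,M,\sigma$.

## 4. Memory Needed under Pushes

### 4.1 Memory laws for convex domains

Join two outer unit facet normals of a polytope when they are not orthogonal. The components of this graph span mutually orthogonal subspaces. They split the polytope into a product of *irreducible* factors.

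A *non-obtuse simplex* is an interval or a simplex with all dihedral angles at most $\pi/2$. Write
$$X=X'\times X'',\qquad k=\dim X',$$
where $X'$ is the product of the irreducible factors that are non-obtuse simplices. A cube has $k=d$. For a convex body with $C^2$ boundary, put $X''=X$ and $k=0$.

**Theorem 1 (Memory under pushes).** *Let $d\ge2$, and let $X\subset\mathbb R^d$ be a full-dimensional convex polytope or a convex body with $C^2$ boundary. Suppose $q$ is sufficiently small, $q\le\gamma\le q^{1/s}$ and $T\ge q^{-d}$. Each task satisfies*
$$K\lesssim B^{\rm rand}\le B^{\rm det}\lesssim K(\log T)^{d+2}.$$
*If $k=0$, then $K=q^{-d}$ for all three tasks. If $k\ge1$, then*
$$\begin{aligned}
K_{\rm unc}&=q^{-(d-k)-k/s}+q^{-(d-1)},\\
K_{\rm ref}&=q^{-d}(q/\gamma)^{(k+1)/2}+q^{-(d-1)},\\
K_{\rm fut}&=q^{-d}(q/\gamma).
\end{aligned}$$
*The lower bounds use one pixel and a number of pushes depending only on $X$. On $[0,1]^d$, the same bounds hold if the coordinate copies, permutations, reflections and boundary resets of [1] are also allowed.*

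Without expansions, the dense law of [1] is $NW_d$, where $N=\gamma^{-d}$ and $W_d=(\gamma/q)^{(d-1)/2}$. On the cube, Theorem 1 gives
$$K_{\rm ref}=NW_d+q^{-(d-1)},\qquad K_{\rm fut}=NW_d^2 .$$
Pushes before correction add a surface term. Pushes after correction square the cost of local shape.

**Corollary 2 (Correction overhead).** *In Theorem 1, let $\gamma\asymp q^{1/s}$ and let $T$ be polynomial in $1/q$. The ratio $B_{\rm ref}/B_{\rm unc}$ grows at least as a positive power of $1/q$ if*
$$2\le k<\frac{s+1}{s-1}.$$
*In every other case it is at most polylogarithmic.*

*Proof.* The case $k=0$ is immediate. Otherwise put $\beta=1-1/s$. The two exponents of $1/q$ are $d-\min\{1,(k+1)\beta/2\}$ and $d-\min\{1,k\beta\}$. They differ exactly when $k\ge2$ and $(k+1)\beta<2$. ∎

**Table 1. Exponents of $1/q$** for $s=2$, $\gamma\asymp\sqrt q$ and polynomial $T\ge q^{-d}$.

| Setting | Example | unc | ref | fut |
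|---|---|---|---|---|
| Static streams [1] | cube | $\le d/2$ | $(3d-1)/4$ | n/a |
| Pushes, $k\ge3$ | cube with $d\ge3$ | $d-1$ | $d-1$ | $d-\frac12$ |
| Pushes, $k=2$ | square, acute triangle | $d-1$ | $d-\frac34$ | $d-\frac12$ |
| Pushes, $k=1$ | right pentagonal prism | $d-\frac12$ | $d-\frac12$ | $d-\frac12$ |
| Pushes, $k=0$ | obtuse triangle, ball | $d$ | $d$ | $d$ |

### 4.2 A summary that survives pushes

The facet normals of $X'$ are directions of a common lattice. Round the candidates to this lattice, and keep the first and last candidate on every line parallel to a facet normal. Call these points *guards*.

Until a wall moves a candidate, each of its guards stays on the same normal ray. When a wall first moves it, the candidate merges with one of them. Guards therefore account for every candidate that a wall ever moves. Together with a static summary, they serve all future words. Supplement B gives the proof and the bit count.

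### 4.3 Why an obtuse angle changes the cost

When two normals have positive inner product, one wall can displace the guard belonging to the other. One such pair removes this protection throughout an irreducible factor.

**Theorem 3 (Isolation).** *Let $Y\subset\mathbb R^n$, $n\ge2$, be an irreducible polytope other than a non-obtuse simplex, or a convex body with $C^2$ boundary. There is a vector $p\ne0$ with the following property. For every fixed ball in $Y$ and all small $\eta>0$, the ball contains a set $Z$ with $|Z|\gtrsim\eta^{-n}$ such that each $a\in Z$ has a word $A$ satisfying*
$$p\cdot(Ax-Aa)\le-\eta\qquad\text{for all }x\in Z\setminus\{a\}.$$
*The length of $A$ is bounded in terms of $Y$.*

In a polygon, take distinct normals with $\nu_1\cdot\nu_2>0$ and arrange the candidates in rows parallel to $\nu_1$. Bring the first wall close to the target. The ray from the target in direction $\nu_2$ now meets that wall between two rows. The second wall can therefore reach the target without collapsing another candidate onto it. A last use of the first wall leaves the target alone at the tip of a wedge.

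In higher dimensions, many candidates share the target's projection onto the plane of $\nu_1,\nu_2$. Supplement C removes them one dimension at a time, following paths in the graph of normals. Supplement D converts isolation into the memory bounds.

## 5. Conclusion

Under pushes and the stated assumptions, a polytope permits a polynomial saving over an occupancy grid only if it has a non-obtuse simplex factor. On the cube, at $s=2$ and $\gamma\asymp\sqrt q$, the dense exponent of [1] extends to pushes before correction for $d=2,3$ and fails for $d\ge4$. We have not determined the logarithmic factors, the effect of expansions, or the law for convex bodies outside the two classes treated.

---

# Supplementary Material

Section A records the geometry of pushes. Section B proves the upper bounds. Section C proves Theorem 3, and Section D completes the lower bounds. We write $\mathbb B(x,r)$ for a closed Euclidean ball and $x=(x',x'')$ for a point of $X'\times X''$.

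## A. Domains and Pushes

We use three elementary facts.

1. Up to a final translation, a word is a sequence of projections onto translates of the domain. Every such sequence occurs.
2. A push acts separately on orthogonal factors, and a zero translation leaves its factor unchanged.
3. If a polytope $Y$ has tangent cone $\Gamma$ at $b$, then $\Pi_Y(b+y)=b+\Pi_\Gamma y$ for all small $y$.

The first assertion of the next lemma is Coxeter's [11].

**Lemma A.1.** *An irreducible polytope in $\mathbb R^n$ is a non-obtuse simplex if and only if distinct facet normals have nonpositive inner products. In that case some lattice contains a nonzero multiple of every facet normal.*

*Proof.* The forward implication is the definition. Conversely, boundedness gives a nontrivial relation $\sum a_i\nu_i=0$. Every such relation satisfies
$$\Big|\sum|a_i|\nu_i\Big|^2\le\Big|\sum a_i\nu_i\Big|^2=0 .$$
If $a_j=0$, taking the inner product of $\sum|a_i|\nu_i$ with $\nu_j$ shows that $\nu_j$ is orthogonal to the whole support. Connectedness therefore forces every nontrivial relation to have full support.

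The relations thus form a line, so there are $n+1$ facets. The vectors $a_i\nu_i$ sum to zero and any $n$ of them form a basis. Hence they generate a lattice. ∎

It follows that distinct normals of $X'$ have nonpositive inner products, and that one lattice $\Lambda\subset\mathbb R^k$ contains a nonzero multiple of each.

## B. Finite Archives under Pushes

### B.1 Static anchors and moving guards

Say that $S$ *covers $U$ at $(r,\epsilon)$* if $U+\mathbb B(0,r)\subseteq S+\mathbb B(0,r+\epsilon)$. The inclusion then also holds at every larger radius. The next lemma is a form of the anchor construction [3–5].

**Lemma B.1.** *Let $0<\epsilon\le r$. A finite set $U\subset\mathbb B(o,r/8)\subset\mathbb R^k$ is covered at $(r,\epsilon)$ by a subset of size $O((r/\epsilon)^{(k-1)/2})$.*

*Proof.* Put $\zeta=\sqrt{r\epsilon/5}$. Take a $\zeta$-net of the sphere of radius $r/4$ about $o$, and keep a nearest point of $U$ to each anchor in the net.

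Let $v\in U$ and $z=v+Re$, with $|e|=1$ and $R\le r$. If $R\le3r/4$, every kept point is within $r$ of $z$. Otherwise the ray meets the sphere at $v+te$, where $r/8\le t\le3r/8$. Thus $\omega=R/t\in[2,8]$.

Take an anchor within $\zeta$ of $v+te$, and let $u=v+w$ be its kept point. Since $u$ is at least as close to the anchor as $v$, we have $|w|^2\le2t\,w\cdot e+2\zeta|w|$. Therefore
$$|u-z|^2-R^2=|w|^2-2R\,w\cdot e\le(1-\omega)|w|^2+2\omega\zeta|w|\le\frac{\omega^2\zeta^2}{\omega-1}\le2r\epsilon .\qquad∎$$

**Lemma B.2 (Guards).** *Let $S\subseteq U\subset\mathbb R^k$, and suppose $S$ covers $U$ at $(r,\epsilon)$. Suppose also that $S$ meets $v+\mathbb R_{\ge0}\nu$ for every $v\in U$ and every facet normal $\nu$ of $X'$. Then $AS$ covers $AU$ at $(r,\epsilon)$ for every word $A$ on $X'$.*

*Proof.* We may write $A=\Pi_{Y_l}\cdots\Pi_{Y_1}$, where $Y_i=\{x:\nu\cdot x\le c_{i,\nu}\ \forall\nu\}$ is a translate of $X'$. Moving in direction $\nu$ increases no other constraint. Hence, for $v\in Y_i$ and $t\ge0$,
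$$\Pi_{Y_i}(v+t\nu)=v+\min\{t,\ c_{i,\nu}-\nu\cdot v\}\,\nu. \tag{B.1}$$
Fix $v\in U$ and $z$ with $|Av-z|\le r$. For each $\nu$, choose a guard $g_\nu\in S$ on the ray from $v$. There are three cases.

*Some $Y_i$ omits $v$.* Take the first such $i$, and let $\nu$ be the normal of a facet containing $\Pi_{Y_i}v$. By (B.1), just before step $i$ the guard $g_\nu$ is at $v+t\nu$ for some $t\ge0$. Both $v-\Pi_{Y_i}v$ and $\nu$ lie in the normal cone at $\Pi_{Y_i}v$. The two points therefore have the same projection, and $Ag_\nu=Av$.

*Every $Y_i$ contains $v$ and $z$.* Both points are fixed. Choose $u\in S$ with $|u-z|\le r+\epsilon$. Then $|Au-z|\le r+\epsilon$.

*Every $Y_i$ contains $v$, but some $Y_i$ omits $z$.* Choose $\nu$ with $\nu\cdot z>c_{i,\nu}$. By (B.1), $Ag_\nu=v+t\nu$ with $0\le t<\nu\cdot(z-v)$. Thus $|Ag_\nu-z|\le|v-z|\le r$. ∎

### B.2 Kernels and their bit cost

Call $S\subseteq V$ a *kernel of radius $r$ with tolerances $(\epsilon,\ell,\tau)$* if the following holds. Whenever $v\in V$, $A$ is a word and $|(Av)'-z|\le r$, some $u\in S$ satisfies
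$$|(Au)'-z|\le r+\epsilon,\qquad |u'-v'|\le\ell,\qquad |u''-v''|\le\tau. \tag{B.2}$$
Kernels are preserved by unions and pushes. Moving $z$ toward the relevant point before applying (B.2) gives three further properties.

- A kernel is also a kernel at every larger radius.
- Tolerances add when one takes a kernel of a kernel.
- Moving all points by at most $\xi'$ and $\xi''$ in the two factors adds at most $(2\xi',2\xi',2\xi'')$ to the tolerances.

**Lemma B.3.** *Let $\tau\le\epsilon\le\min\{r,\ell\}$ and $r,\ell\le1$. Every finite $V\subset X$ has such a kernel of size $O(\mathcal N)$, where $\mathcal N=\tau^{-d}$ if $k=0$, and otherwise*
$$\mathcal N=\tau^{-(d-k)}\epsilon^{-k}\big[(\epsilon/r)^{(k+1)/2}+\epsilon/\ell\big]. \tag{B.3}$$
*If $\log(1/\tau)=O(\log T)$, then $O(\mathcal N\log^{d+2}T)$ bits suffice to maintain, at every prefix, approximations within $\tau$ to the points of such a kernel.*

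*Proof.* For $k=0$ take a $\tau$-net. Otherwise round $x'$ to a copy of $\Lambda$ at scale of order $\epsilon$, and $x''$ to a grid at scale of order $\tau$. Keep the displacements below $\epsilon/4$ and $\tau/4$.

Group the rounded points by $x''$ and by cubes of diameter $\ell/2$ in $x'$. There are $O(\tau^{-(d-k)}\ell^{-k})$ groups. In each group, keep the two extreme points on every line parallel to a facet normal. These are lattice lines, so this keeps $O((\ell/\epsilon)^{k-1})$ points.

Put $\bar r=\min\{r,\ell\}$. Split each group into $O((\ell/\bar r)^k)$ sets of radius $\bar r/8$, and add the points given by Lemma B.1 at $(\bar r,\epsilon/2)$. By Lemma B.2, the kept points form a kernel of the rounded set with tolerances $(\epsilon/2,\ell/2,0)$. Choose an original point for each kept point. The count is (B.3), because $(\epsilon/\ell)^{(k+1)/2}\le\epsilon/\ell$.

For the stream, use a binary counter with $m=1+\lfloor\log_2T\rfloor$ levels [7]. Each occupied level holds one set. A carry merges two sets and reduces their union, with all tolerances divided by $4m$.

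Apply each push to all stored points. After each event, round them to a fixed net of $X$ with error at most $\tau/(8mT)$. Since pushes are 1-Lipschitz, each stored point stays within $\tau/(8m)$ of the candidate it represents.

For the represented candidates, one reduction thus uses at most a fraction $1/(2m)$ of each tolerance. A candidate passes through at most $m$ reductions. Each of the $m$ levels holds $O(m^d\mathcal N)$ points of $O(m)$ bits. ∎

### B.3 Image accuracy

Put $\tau=cq$ for a small constant $c$. For each task we maintain a set $S$ with the following property:

> **(B.4)** For every $v\in V\cap C$, regular $f$ and permitted request word $A$, some $u\in S\cap C$ has $f(Au)\ge f(Av)-O(\tau)$.

Here $A$ is the identity except in the task fut, and the implicit constant does not depend on $c$. For $k=0$, the net and stability give (B.4). Assume $k\ge1$.

**Corrected tasks.** Take $r=c\gamma$ and $\epsilon=\tau$. Use $\ell=1$ for ref and $\ell=\gamma/4$ for fut. Then (B.3) has order $K_{\rm ref}$ or $K_{\rm fut}$, respectively.

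Let $e$ be the direction of the $X'$ component of $\nabla f(Av)$, chosen arbitrarily if that component vanishes. Apply (B.2) with $z=(Av)'+re$. The vector $w=(Au)'-(Av)'$ satisfies $e\cdot w\ge-\tau$ and $|w|\le3r$. Since $\gamma^s\le q$, Taylor's inequality gives
$$f(Au)\ge f(Av)-2J\tau-M(3r)^s\ge f(Av)-(2J+3M)\tau .$$
Moreover, $|u-v|\le3r+\tau$ for ref and $|u-v|\le\ell+\tau$ for fut. Both bounds are below $\gamma$, so $u\in C$.

**Uncorrected task.** Put $b=\tau^{1/s}$. Maintain one kernel for each radius $r_i=2^ib\le b^2/\tau$, $i\ge0$, with $\epsilon_i=b^2/r_i$ and $\ell=1$. Let $S$ be their union. By (B.3), the sum of the values of $\mathcal N$ is
$$\tau^{-(d-k)}\sum_i\big[b^{-(k-1)}r_i^{-1}+\epsilon_i^{-(k-1)}\big]\lesssim\tau^{-(d-k)}\big[b^{-k}+\tau^{-(k-1)}\big]\asymp K_{\rm unc}.$$
For $k=1$, the logarithmic number of terms is absorbed by $b^{-1}$.

Let $g$ be the $X'$ component of $\nabla f(v)$. Set
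$$\kappa=\max\{J,M\}\tau/b^2,\qquad z=v'+g/(2\kappa),\qquad R=|z-v'|\le b^2/\tau .$$
Use the kernel with $r_i\le R<2r_i$, or the one with $i=0$ if $R<b$. It supplies $u$ with $|u'-z|^2\le R^2+5b^2$. Since $M|w|^s\le M\tau+\kappa|w|^2$ for every $w$,
$$f(u)\ge f(v)+\kappa\big(R^2-|u'-z|^2\big)-(J+M)\tau\ge f(v)-7\max\{J,M\}\tau .$$

**Readout.** For a regular frame $D$ with $P$ pixels and a fixed image $y$,
$$\|D(v)-y\|_{\rm rms}=\max_{\|w\|_{\rm rms}\le1}\frac1P\sum_i w_i\big(D_i(v)-y_i\big).$$
Every function in this maximum is regular, because $P^{-1}\sum|w_i|\le1$. By stability, each stored approximation has the same membership in $C$ as its candidate.

Property (B.4) therefore shows that, for small $c$, the stored points determine $\sqrt{L^C(V,x)}$ within $q/8$ for every $x$. Minimize this estimate over $C$. The output has $\sqrt{L^C}\le\sqrt{F^C}+q/4$, so its excess is at most $\sigma q/2+q^2/16\le\delta$. This proves the upper bounds.

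**Coordinate assignments.** On the cube, let words also contain assignments. If all assignments in a word are cube symmetries, the word is a sequence of pushes followed by an isometry, and Lemma B.2 applies. Otherwise the word ignores some input coordinate $j$. Each point then has the same image as its guard in direction $e_j$, so the lemma still holds.

All these words are 1-Lipschitz in the maximum norm. Measure $|u'-v'|$ and rounding errors in that norm. The preceding argument then changes only by factors of $\sqrt d$.

## C. Isolating a Candidate

### C.1 Sweeps and clear cones

Let $Y\subset\mathbb R^n$ be a polytope. We use coordinates centered at the current position of the target.

For a facet normal $\mu$ and $t\in\mathbb R$, define the *sweep*
$$\Sigma_{\mu,t}(y)=y^\perp+\big(\min\{\mu\cdot y,t\}-\min\{0,t\}\big)\mu,$$
where $y^\perp$ is the projection of $y$ onto $\mu^\perp$. This is projection onto $\{\mu\cdot y\le t\}$ followed by recentering. For $t<0$ the wall moves the target too. Sweeps fix the origin and are 1-Lipschitz.

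A push realizes $\Sigma_{\mu,t}$ when $|y|$ and $|t|$ are below a constant depending on $Y$. Indeed, choose $b$ in the relative interior of the facet and translate the target to $b-t\mu$.

A *Bohr set* is a set
$$\mathcal B=\{x\in\mathbb Z^n:\operatorname{dist}(\phi(x),\mathbb Z)\le\theta\ \ \forall\phi\in\Phi\},$$
where $\theta>0$ and $\Phi$ is a finite family of linear functionals. The intersection of two Bohr sets contains a Bohr set.

Call a polyhedral cone $Q$ *clearable* if there are a finite composition $P$ of sweeps, a Bohr set $\mathcal B$ and $c>0$ such that
$$\operatorname{dist}(Px,Q)\ge c\qquad\text{for all }x\in\mathcal B\setminus\{0\}.$$
The cone $\{0\}$ is clearable, with $P$ the identity.

**Lemma C.1.** *Let $\mu$ be a facet normal outside $\operatorname{span}Q$. Then $Q$ is clearable if either of the following cones is clearable:*
$$\text{(a)}\ \ Q\cap\{y:\mu\cdot y\le0\},\qquad\qquad\text{(b)}\ \ (Q\cap\mu^\perp)+\mathbb R_{\ge0}\mu .$$

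*Proof.* We use two facts. First, Hoffman's bound [14] gives, for any polyhedral cones $Q,H$, a constant $\kappa$ with
$$\operatorname{dist}(y,Q\cap H)\le\kappa\big(\operatorname{dist}(y,Q)+\operatorname{dist}(y,H)\big)\qquad\text{for all }y. \tag{C.1}$$

Second, suppose $g$ agrees at each point with one of finitely many affine functions $\phi_i+b_i$. There are arbitrarily small $t>0$ for which $|g+t|$ is bounded away from zero on some Bohr set. To see this, choose $t$ with every $b_i+t\notin\mathbb Z$. Then take $\Phi=\{\phi_i\}$ and $\theta=\frac12\min_i\operatorname{dist}(b_i+t,\mathbb Z)$.

Let $P,\mathcal B,c$ clear the cone in (a) or (b), and write $y=Px$. The map $P$ has finitely many affine pieces. Choose a linear functional $\psi$ that vanishes on $Q$ and has $\psi(\mu)=1$. A lower bound on $|\psi|$ gives a lower bound on the distance from $Q$.

(a) Append $\Sigma_{\mu,t}$ with $0<t<c/(2\kappa)$. If $\mu\cdot y\le t$, the point stays at $y$. By (C.1), $\operatorname{dist}(y,Q)\ge c/\kappa-t$. Otherwise the point moves to $y^\perp+t\mu$, where $\psi$ equals $\psi((Px)^\perp)+t$. By the second fact, a suitable $t$ and a smaller Bohr set bound this value away from zero.

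(b) Append $\Sigma_{\mu,-t}$ with $0<t<c/2$. If $\mu\cdot y\ge-t$, the point moves to $y^\perp$, and
$$c\le\operatorname{dist}(y^\perp,Q\cap\mu^\perp)+t\le\kappa\operatorname{dist}(y^\perp,Q)+t .$$
Otherwise it moves to $y+t\mu$, where $\psi$ equals $\psi(Px)+t$. Apply the second fact again. ∎

### C.2 Proof of Theorem 3 for polytopes

By Lemma A.1, there are distinct facet normals with $\nu_1\cdot\nu_2>0$. They span a plane $W$. For any subspace $E\subseteq W^\perp$, Lemma C.1(a) with $\mu=\nu_1$ gives
$$E\text{ clearable}\ \Longrightarrow\ E+\mathbb R_{\ge0}\nu_2\text{ clearable}. \tag{C.2}$$

**Every subspace $E\subseteq W^\perp$ is clearable.** We induct on $\dim E$. Let $E\ne\{0\}$. The normals span $\mathbb R^n$, so one of them is not orthogonal to $E$. By irreducibility, the graph of normals contains a path from $\nu_2$ to such a normal. Take a shortest one, $\mu_0=\nu_2,\mu_1,\dots,\mu_l$.

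Then $l\ge1$, and $\mu_0,\dots,\mu_{l-1}$ are orthogonal to $E$. The last two normals are not parallel, since only one is orthogonal to $E$. No earlier consecutive pair is parallel either, since the path could then be shortened.

Put $E'=E\cap\mu_l^\perp$ and $Q_i=E'+\mathbb R_{\ge0}\mu_i$. Every $\mu_i$ is orthogonal to $E'$. The induction hypothesis and (C.2) show that $Q_0$ is clearable. For $i<l$,
$$\mu_i\notin\operatorname{span}Q_{i+1},\qquad (Q_{i+1}\cap\mu_i^\perp)+\mathbb R_{\ge0}\mu_i=Q_i .$$
Lemma C.1(b) therefore clears $Q_1,\dots,Q_l$ in turn. Finally, $\mu_l\notin E$, because $\mu_{l-1}$ is orthogonal to $E$ but not to $\mu_l$. One more use of (b), with $Q=E$ and $\mu=\mu_l$, clears $E$.

**Exposing the target.** By (C.2), the cone $W^\perp+\mathbb R_{\ge0}\nu_2$ is cleared by some $P,\mathcal B,c$. Append $\Sigma_{\nu_2,0}$ and then $\Sigma_{\nu_1,0}$. These sweeps act only on the $W$ component. For $x\in\mathcal B\setminus\{0\}$, let $y_0,y_1,y_2$ be the successive $W$ components, beginning with that of $Px$.

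We have $|\Sigma_{\nu,0}y|=\operatorname{dist}(y,\mathbb R_{\ge0}\nu)$. Hence $|y_1|\ge c$ and $\nu_2\cdot y_1\le0$. The half-plane $\nu_2\cdot y\le0$ meets $\mathbb R_{\ge0}\nu_1$ only at zero, so $|y_2|\gtrsim|y_1|$.

The last sweep subtracts a nonnegative multiple of $\nu_1$. Thus both $\nu_1\cdot y_2$ and $\nu_2\cdot y_2$ are nonpositive. For $p=\nu_1+\nu_2$ it follows that
$$p\cdot y_2=-|\nu_1\cdot y_2|-|\nu_2\cdot y_2|\le-c_1$$
for a constant $c_1>0$.

**Choosing the archive.** Shrink the given ball to a small fixed ball $\mathbb B(o,\rho)$, and put $\lambda=\eta/c_1$. Divide the torus $(\mathbb R/\mathbb Z)^\Phi$ into boundedly many boxes of side at most $\theta$.

A fixed fraction of the integer points with $|x|\le\rho/\lambda$ have $(\phi(x))_{\phi\in\Phi}$ in the same box. All their differences lie in $\mathcal B$. Let $Z$ consist of the corresponding points $o+\lambda x$, so that $|Z|\gtrsim\eta^{-n}$.

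For any target $a\in Z$, use the sweeps above with their offsets multiplied by $\lambda$. All candidates stay within $2\rho$ of the target, so pushes realize these sweeps for small $\eta$. The final separation is at least $\lambda c_1=\eta$. ∎

### C.3 Proof of Theorem 3 for smooth bodies

The outer normal map is onto the unit sphere and is Lipschitz, with constant $\kappa$, say. Fix $\rho\le1/(6\kappa)$, and let $Z$ be a grid of spacing $\lambda$ in a ball of radius $\rho$. Center coordinates at the target. We project only onto translates of $Y$ containing the origin, so all candidates keep norm at most $2\rho$.

Let such a translate have normal $\nu$ at a boundary point $b$ with $|b|\le\rho$. If its projection $\Pi$ moves a candidate $x$, then $x=\Pi x+t\nu'$, where
$$0\le t\le3\rho,\qquad |\nu'-\nu|\le\kappa|\Pi x-b|\le\tfrac12 .$$
Consequently, whether or not $x$ moves,
$$|\Pi x-b|\ge\tfrac12\operatorname{dist}(x,b+\mathbb R_{\ge0}\nu). \tag{C.3}$$

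First take $\nu=e_1$ and $b=\lambda(e_1+e_2)/4$. For small $\lambda$, this translate contains the origin. Within distance $\lambda$ of the origin, its boundary lies within $O(\lambda^2)$ of the hyperplane $y_1=\lambda/4$. By (C.3), the image $y$ of every other candidate has $|y-b|\ge\lambda/8$.

Each such $y$ is at least $\lambda/100$ from $\mathbb R_{\ge0}b$. Suppose instead that $|y-tb|<\lambda/100$ for some $t\ge0$. Since $y_1\le\lambda/4$, we get $t\le1.04$ and $|y|<\lambda$. Thus $y$ was moved and lies on the boundary. This gives $t\ge0.95$ and $|y-b|<\lambda/8$, a contradiction.

Now choose independent unit vectors $\nu_1=b/|b|,\nu_2,\dots,\nu_n$ with pairwise inner products at least $\frac12$. Project in turn onto translates having normal $\nu_j$ at the origin. After the first of these steps, (C.3) gives $|y|\ge\lambda/200$.

A point with $\nu_j\cdot y\le0$ is at least $|y|/2$ from $\mathbb R_{\ge0}\nu_{j+1}$. Each further step therefore shrinks $|y|$ by a factor of at most four. Each step also preserves the earlier inequalities $\nu_i\cdot y\le0$, because $\nu'\cdot\nu_i\ge0$.

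At the end, $p=\sum_j\nu_j$ satisfies $p\cdot y=-\sum_j|\nu_j\cdot y|\le-c_1\lambda$ for a constant $c_1>0$. Take $\lambda=\eta/c_1$. ∎

## D. Information Required under Pushes

### D.1 Readable archives

Regard $X$ as a product of *blocks*: the factor $X'$, if present, and each irreducible factor of $X''$. A smooth body is a single block. Fix an interior point $o$ of each block. A small constant $\rho$ and a separation $\eta\asymp q$ will be chosen below.

In each block we construct a set $Z\subset\mathbb B(o,\rho)$. Each $a\in Z$ receives a word $A$ with $Aa=a$, a retained set $Z_a\ni a$ and a score $f$ with $f(a)=0$. They satisfy
$$f(Ax)\le-\eta\quad(x\in Z_a\setminus\{a\}),\qquad \operatorname{dist}\big(AZ_a,\,A(Z\setminus Z_a)\big)\ge2\gamma. \tag{D.1}$$
Unless specified, $A$ is the identity and $Z_a=Z$. We can always ensure $Aa=a$ by one extra push. That push acts as a translation, since all candidates remain within $2\rho$ of the target.

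In the blocks of $X''$, use Theorem 3 with $f(x)=p\cdot(x-a)$. Their product has $\gtrsim q^{-(d-k)}$ points. In $X'$, use one of four constructions.

**Grid.** Take spacing $\eta^{1/s}$ and $f(x)=-|x-a|^s$. This gives $\gtrsim q^{-k/s}$ points.

**Spheres, as in [1].** Center spheres of radius $\gamma$ on a grid of spacing $4\gamma$. On each, use a maximal $\sqrt{2\eta/\gamma}$-separated set of unit directions. If $a$ has direction $e$, retain its sphere and put $f(x)=e\cdot(x-a)$. Another direction $e'$ has score $-\gamma|e-e'|^2/2\le-\eta$. This gives $\gtrsim\gamma^{-k}(\gamma/q)^{(k-1)/2}$ points.

**Sheet.** Let $\Gamma$ be the tangent cone at a vertex $v$, and $\Gamma^\circ$ its polar. Choose unit vectors $u\in\operatorname{int}\Gamma$ and $p\in\operatorname{int}\Gamma^\circ$. The projection $\Pi_\Gamma$ vanishes only on $\Gamma^\circ$, which meets $u^\perp$ only at zero. Homogeneity and compactness give
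$$p\cdot\Pi_\Gamma y\le-c|y|\qquad(y\in u^\perp).$$
Take a grid of spacing $\eta/c$ in $o+u^\perp$. Push $a$ to $v$ and back, and put $f(x)=p\cdot(x-a)$. This gives $\gtrsim q^{-(k-1)}$ points.

**Stack.** Take parallel copies of the sheet at spacing $2\gamma$, and retain the one containing $a$. Leave $A$ as the identity and put the push in the score:
$$f(x)=p\cdot\big(\Pi_{X'}(x+v-a)-v\big).$$
This gives $\gtrsim\gamma^{-1}q^{-(k-1)}$ points.

Take products of the sets, retained sets and words over all blocks, and add the scores. Property (D.1) persists. For $k\ge1$, the larger of the grid and sheet has size $\gtrsim K_{\rm unc}$ after taking this product. The larger of the spheres and sheet gives $K_{\rm ref}$, and the stack gives $K_{\rm fut}$. For $k=0$, the product has size $\gtrsim q^{-d}$.

Discard points if necessary so that $|Z|\le T/2$. Since $K\le2q^{-d}$, we still have $|Z|\gtrsim K$.

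### D.2 Reading one bit from one pixel

There are constants $\rho_1,h_0>0$, independent of $\rho$ and $q$, with the following property. Each score has a unit direction $u$ such that $a+tu\in X$ and
$$f(a+tu)=-h(t/\rho_1)^\omega\quad(0\le t\le\rho_1),\qquad h\ge h_0,\quad\omega\in\{1,s\}.$$
Choose $u$ in a single block. Use the negative gradient direction for a linear score, any direction for the grid, and the given $u$ for the stack.

The scores are uniformly Lipschitz. Fix $\rho<\rho_1/8$ small enough that $f\ge-h_0$ on $\mathbb B(a,2\rho)$.

Use the single pixel $G=\frac12+\alpha f$. For a small fixed $\alpha>0$, it takes values in $[0,1]$ and has oscillation at most $\sigma$, so $F^C\le\sigma^2$. It is regular except in the stack construction, where it is a regular affine frame composed with one push. Set
$$\eta=\frac{32\delta}{\alpha^2h_0}\asymp q .$$

Assign independent fair bits to the points of $Z$. In a public order, insert each point whose bit is one and supply an empty observation for each zero. Finish with one more empty observation.

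To read the bit at $a$ from the resulting memory, continue the stream with $A$ and then insert $a+\rho_1u$. Query $G$ with
$$C=\{x\in X:\operatorname{dist}(x,A(Z\setminus Z_a))\ge\gamma\},$$
where $C=X$ if $Z_a=Z$. This continuation depends only on $a$. For small $q$, the stream has at most $T$ events, and (D.1) makes $C$ $\gamma$-stable. The set $C$ contains $a+tu$ for $\rho_1/2\le t\le\rho_1$. Hence every score in $[-h,-h/2]$ is attained by a feasible output.

Declare the bit to be one when the output has score greater than $-h/2-\eta/4$.

If the bit is one, the surviving scores lie in $[-h,0]$ and include $0$. A wrong decision has excess at least
$$\alpha^2\big[(h/2+\eta/4)^2-(h/2)^2\big].$$
If the bit is zero, they lie in $[-h,-\eta]$ and include $-h$. A wrong decision has excess at least
$$\alpha^2\big[(h/2-\eta/4)^2-(h/2-\eta/2)^2\big].$$
For small $q$, both quantities are at least $\alpha^2h\eta/8\ge4\delta$.

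Excess is nonnegative, so each bit is recovered with error probability at most $1/4$. Condition on the public coins, and let $h_2$ denote binary entropy. Subadditivity of entropy and Fano's inequality give
$$B\ge\big(1-h_2(1/4)\big)|Z|\gtrsim K .$$
This completes the proof of Theorem 1. ∎
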